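# Size Lowerbounds for Sigmoid-Gated Deep Operator Networks from the Curvature of Zero Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A DeepONet whose branch and trunk nets end in sigmoid gates is a sum of $q$ nonnegative products. We prove that this alone can force $q$ to be exponentially larger than it is without the gates. Our bounds allow arbitrary depth, width and weights, and they need no label noise.

For an advection-diffusion-reaction PDE in $d\le3$ space dimensions with diffusion coefficient $D$, uniform error $\epsilon$ requires $q=\Omega((\epsilon+D)^{-d/4})$, while $q=\mathrm{polylog}(1/\epsilon)$ suffices without gates. For small $D$, a polynomially small training error on a grid of $n$ samples requires $q=\tilde\Omega(n^{d/(2d+4)})$. For analytic solution families with regular quadratic zeros we prove a dichotomy: $q$ is polylogarithmic if the zero set is flat, and at least polynomial if it is curved.

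The same theorems show that linear programs approximating the $3\times3$ semidefinite cone have size $\Omega(\epsilon^{-1/4})$. They also give $N\times N$ matrices of bounded rank and nonnegative rank $N^{1-\gamma}$, for every fixed $\gamma>0$.

## 1 Introduction

A Deep Operator Network (Lu et al., 2019) predicts the solution of a PDE as an inner product of two vectors in $\mathbb R^q$. A branch net computes the first from the input of the PDE, and a trunk net computes the second from the query point. How large must $q$ be?

Mukherjee and Roy (2024) studied this question for nets with bounded outputs, and in particular for nets ending in sigmoid gates. They give a bound $q=\Omega(n^{1/4})$ for fitting $n$ samples below the noise level. Its prefactor decays with the number of parameters, so it says nothing once the model has about $n$ of them. It also does not involve the PDE. They left open how to use the structure of the two nets, and how to obtain bounds that single out hard PDEs.

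We address both questions by using that a sigmoid is nonnegative as well as bounded. The $q$ terms of the inner product then cannot cancel, so wherever the solution is small, every term must be small. This is expensive when the set on which the solution vanishes moves in a sufficiently rich way with the input.

**Theorem 1.1 (Informal Statement of Theorems 4.1–4.3).** *Suppose that a nonnegative family of solutions vanishes to finite even order on a hypersurface with $r\ge1$ curved directions, and that this order exceeds $r/2$. Sample $\sqrt n$ inputs and $\sqrt n$ query points. With high probability, every sigmoid-gated DeepONet whose training error is below a fixed inverse power of $n$ has*
$$q=\tilde\Omega\big(n^{\frac{r}{2r+4}}\big).$$
*If the family is analytic with regular quadratic zeros and there are no curved directions, then $q=\mathrm{polylog}(1/\epsilon)$ gives uniform error $\epsilon$.*

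For transport in two space dimensions the exponent is $1/4$, now with a prefactor independent of the model. As $r$ grows, it approaches the largest possible value $1/2$.

### 1.1 The Formal Setup of DeepONets

Let the inputs of a PDE be indexed by a vector $s$ in a compact box $\mathcal S\subset\mathbb R^{d_1}$. Let $p$ range over a compact box $\mathcal U\subset\mathbb R^{d_2}$ of query points, and write $u(s,p)$ for the solution. A DeepONet of output dimension $q$ is a function
$$h(s,p)=\langle B(s),T(p)\rangle=\sum_{l=1}^qB_l(s)T_l(p).$$

We allow any Borel maps $B$ and $T$. Sensor values are functions of $s$, so the lowerbounds cover every choice of sensors. Integrals and $L^2$ norms refer to the uniform probability measures on the boxes, unless stated otherwise.

## 2 Related Works

Lanthaler, Mishra and Karniadakis (2022) bound the squared error of a DeepONet from below by the tail, after the $q$-th term, of the spectrum of the output covariance. Lanthaler and Stuart (2023) construct abstract operators that require exponentially many parameters. The argument of Mukherjee and Roy adapts the counting argument of Bubeck and Sellke (2023).

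Our result differs from these in three ways. *Firstly,* it applies to explicit families that are approximated exponentially well at low rank, where a spectral bound cannot exceed $\mathrm{polylog}(1/\epsilon)$. *Secondly,* it counts no parameters. *Thirdly,* it gives a local criterion for hardness that can be checked from the solutions.

The least $q$ in a nonnegative factorization of a matrix is its nonnegative rank. Yannakakis (1991) related it to the size of linear programs. The closest results of this kind that we know are the following.

- The Lorentz cone, and hence the $2\times2$ semidefinite cone, has linear programming approximations of size $O(\log(1/\epsilon))$ (Ben-Tal and Nemirovski, 2001). Hrubeš (2012) gives a related factorization of distance matrices. Our upperbound uses their folding idea.
- The lowerbounds of Braun et al. (2015) and Fawzi (2021) for approximating semidefinite constraints require growing matrix size. Fawzi (2019) rules out an exact second-order cone representation of the $3\times3$ cone. We know of no earlier polynomial lowerbound in $1/\epsilon$ at fixed size.
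- At fixed rank, counting and algebraic independence give nonnegative rank of order $\sqrt N$ (Fiorini, Rothvoß and Tiwary, 2012). Kwan, Sauermann and Zhao (2022) reach $N^{1-o(1)}$ with rank $N^{o(1)}$.

Several of our tools are borrowed. Testing a factorization against a signed weight is the hyperplane separation method (see Rothvoss, 2017). Our curvature is the rotational curvature of Phong and Stein (1986). Smoothing by Radon transforms was used to bound rectangles by Klartag and Regev (2011), and to compare incidence counts across scales by Cohen, Pohoata and Zakharov (2023). Our sampling lemma follows the container idea of Kleitman and Winston (1982).

**Organization.** Section 3 gives the definitions and Section 4 the results. Section 5 states and proves the lemmas, and Section 6 proves the general theorems. Section 7 treats the advection-diffusion-reaction PDE, and Section 8 discusses limitations. The Appendix proves the polyhedral consequences.

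## 3 Our Setup

**Definition 1 (Training Datasets).** Draw $s_1,\dots,s_N$ from $\mathcal S$ and $p_1,\dots,p_N$ from $\mathcal U$, uniformly and independently. Each of the $n=N^2$ pairs carries a label $y_{ik}$. The training error is
$$\hat R(h)=\frac1{N^2}\sum_{i,k}\big(y_{ik}-h(s_i,p_k)\big)^2 .$$

**Definition 2 (Gated DeepONets).** A DeepONet is *gated* if all $B_l$ and $T_l$ are nonnegative.

This includes final layers of sigmoid, softmax or ReLU gates. Conversely, suppose that a gated $h\le K$ has continuous factors. Rescaling each term and repeating it $\lceil K\rceil$ times puts all factors in $[0,1]$. Universal approximation then gives sigmoid-gated nets arbitrarily close to $h$. So our upperbounds also apply to sigmoid gates.

**Definition 3 (Curved Zeros).** For a smooth function $\varphi(s,p)$, put
$$M_\varphi=\begin{pmatrix}\varphi&(\nabla_p\varphi)^\top\\ \nabla_s\varphi&\nabla_s\nabla_p^\top\varphi\end{pmatrix}.$$
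A bounded Borel function $u_*\ge0$ has a *zero of order $2j$ with $r$ curved directions* if there is an interior point $z_0$ of $\mathcal S\times\mathcal U$ such that:

- near $z_0$ we have $u_*=A\varphi^{2j}$, with $A$ continuous and positive and $\varphi$ smooth;
- $\varphi(z_0)=0$, $\nabla\varphi(z_0)\ne0$ and $\operatorname{rank}M_\varphi(z_0)\ge r+2$.

**An Example of a Curved Zero.** For $s=(a,b)$ and $p=(x,y)$ in $[0,1]^r\times[0,1]$, let
$$\varphi_r(s,p)=y-a\cdot x-b. \tag{1}$$
Then $M_{\varphi_r}$ is invertible, so $\varphi_r^{2j}$ has a zero with $r$ curved directions. For $r=1$ the input selects a line, the query selects a point, and $\varphi_1$ vanishes when they are incident. Thus "curved" describes the incidence relation. Each individual zero set may be straight.

**An Example of a PDE.** Fix $d\in\{1,2,3\}$, $D\in[0,1]$ and $|\kappa|\le1/2$. On $\mathbb R^d\times[0,1]$ consider
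$$\partial_tu+v\,\omega\cdot\nabla u=D\Delta u+\kappa u^2,\qquad u(x,0)=\sin^2(\omega\cdot x-b). \tag{2}$$
Here $\omega=(\sqrt{1-|a|^2},a)$ is a unit vector. The input is $s=(a,v,b)\in[-\frac12,\frac12]^{d-1}\times[0,1]^2$, which specifies the velocity and the initial condition. The query is $p=(x,t)\in[0,1]^{d+1}$.

## 4 The Main Theorem

In the first two theorems, $u_*$ has a zero of order $2j$ with $r$ curved directions, where $1\le r<4j$. The positive constants $c,C,\delta_0$ depend only on $u_*$, $j$, $r$ and the boxes.

**Theorem 4.1 (Data-Dependent Lowerbound).** *Let $N^{-2/(r+2)}\le\delta\le\delta_0$. With probability at least $1-C/(N\delta)$ the following holds. For all labels with $|y_{ik}-u_*(s_i,p_k)|\le c\delta^{2j}$ and every gated DeepONet $h$,*
$$\hat R(h)\le c\,\delta^{4j+1}\quad\Longrightarrow\quad q\ge\frac{c\,\delta^{-r/2}}{(\ln N)^5}.$$

At the smallest allowed $\delta$, this reads $q\ge c\,n^{r/(2r+4)}/(\ln n)^5$. Any nonnegative labels can be interpolated with $q=N=\sqrt n$, using one term per input.

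**Theorem 4.2 (Population Lowerbound).** *Let $0<\delta\le\delta_0$, and let $u$ satisfy $\|u-u_*\|_\infty\le c\delta^{2j}$. Every gated DeepONet with $\|h-u\|_2^2\le c\delta^{4j+1}$ has $q\ge c\delta^{-r/2}$.*

Taking $u=h$ shows that uniform error $\epsilon$ requires $q\ge c\,\epsilon^{-r/(4j)}$. For regular quadratic zeros, curvature is the only obstruction to fast approximation.

**Theorem 4.3 (Dichotomy).** *Let $u=A\varphi^2$, where $A>0$ and $\varphi$ are real-analytic on an open set $O_1\times O_2$. Suppose that $\nabla_s\varphi$ and $\nabla_p\varphi$ are both nonzero on $\Gamma=\{\varphi=0\}$. Exactly one of the following holds.*

1. *$M_\varphi$ has rank $2$ throughout $\Gamma$, which may be empty. On every $\mathcal S\times\mathcal U\subset O_1\times O_2$ and for every $\epsilon\le1/2$, a gated DeepONet with continuous factors and $q\le C(\ln\frac1\epsilon)^{d_1+d_2+1}$ has uniform error at most $\epsilon$.*
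2. *$M_\varphi$ has rank at least $3$ at some $z_0\in\Gamma$. On every such product of boxes with $z_0$ in its interior, uniform error $\epsilon$ requires $q\ge c\epsilon^{-1/4}$.*

We now specialize to the PDE of Section 3.

**Theorem 4.4 (Advection-Diffusion-Reaction).** *For the solution $u$ of (2) and $0<\epsilon\le1/2$, the following hold with constants depending only on $d$ and $\kappa$.*

1. *A gated DeepONet with uniform error $\epsilon$ has $q\ge c(\epsilon+D)^{-d/4}$. One with mean squared error $E$ has $q\ge c(E^{2/5}+D)^{-d/4}$.*
2. *Suppose that $D\le c\,n^{-2/(d+2)}$ and that the labels are exact. With probability at least $1-Cn^{-d/(2d+4)}$, every gated DeepONet with $\hat R(h)\le c\,n^{-5/(d+2)}$ has $q\ge c\,n^{d/(2d+4)}/(\ln n)^5$.*
3. *Uniform error $\epsilon$ is attained by an ungated DeepONet with $q\le C(\ln\frac1\epsilon)^{d+2}$, and by a gated one with $q\le C\epsilon^{-(d+1)/2}$.*

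The general theorems also have consequences outside operator learning.

**Corollary 4.5.**

1. *Let $m\ge3$. Let $Q$ be a linear image of a polyhedron defined by $q\ge1$ inequalities and any number of equations. If, in the space of symmetric $m\times m$ matrices,*
$$\{X\succeq0:\operatorname{tr}X=1\}\subset Q\subset\{X:X+\epsilon I\succeq0\},$$
*then $q\ge c_m\epsilon^{-\min(m-2,3)/4}$.*
2. *For every $\gamma>0$ there is $R$ such that, for all large $N$, some nonnegative $N\times N$ matrix has rank at most $R$ and nonnegative rank at least $N^{1-\gamma}$. Rank $15$ suffices for nonnegative rank $cN^{3/5}/(\ln N)^5$.*
3. *Consider the matrix with entries $(Hy-ax-Hb)^2$, whose rows $(a,b)$ and columns $(x,y)$ range over $\{0,\dots,H\}^2$. It has rank at most $6$ and nonnegative rank at least $c\sqrt H$.*

## 5 Lemmas Towards Proving the Theorems

The first lemma gives a weight that detects the zero of $u_*$ but is nearly orthogonal to every product function.

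**Lemma 5.1.** *Under the hypotheses of Theorem 4.1, there are a compact neighbourhood $\mathcal N$ of $z_0$, a compact set $\mathcal N'$ in its interior, and constants $c_0,C_0>0$ with the following property. For each small $\delta$, put $Z=\{z\in\mathcal N:|\varphi(z)|\le2\delta\}$. Then $Z$ has measure at most $C_0\delta$, and $u_*\le C_0\delta^{2j}$ on $Z$. Moreover, there is a function $W$ such that:*

- *(a) $|W|\le1$, $W$ is $C_0/\delta$-Lipschitz, and it is supported in $\mathcal N'\cap\{|\varphi|\le\delta\}$;*
- *(b) $\int Wu_*\ge c_0\delta^{2j+1}$;*
- *(c) $\left|\int W(s,p)f(s)g(p)\right|\le C_0\delta^{1+r/2}\|f\|_2\|g\|_2$ for all $f,g$.*

Applied directly to $h$, this weight gives nothing, since the factors of $h$ can be much larger than $\delta^{2j}$. Nonnegativity lets us remove their large parts.

**Lemma 5.2.** *Let $h$ be gated and $\Theta>0$. For $i\in\mathbb Z$ define*
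$$f_{l,i}=B_l\mathbf 1\{2^{i-1}<B_l\le2^i\},\qquad g_{l,i}=T_l\mathbf 1\{T_l\le2^{1-i}\Theta\},\qquad \tilde h=\sum_{l,i}f_{l,i}\otimes g_{l,i}.$$
*Then:*

- *(a) $\sup f_{l,i}\cdot\sup g_{l,i}\le2\Theta$;*
- *(b) $\sum_i\|f_{l,i}\|_2\|g_{l,i}\|_2\le3\Theta$ for each $l$;*
- *(c) $|\tilde h(z)-y|\le2|h(z)-y|$ for all $z$ and all $y\in[0,\Theta/2]$.*

The next lemma transfers a bound on product functions from the population to a sample. Let $X,Y$ be finite sets, and let $|W|\le V\le1$ on $X\times Y$. For measures $\alpha$ on $X$ and $\beta$ on $Y$, put
$$\Phi_\eta(\alpha,\beta)=\max_{0\le f,g\le1}\iint(W-\eta V)(x,y)\,f(x)g(y)\,d\alpha\,d\beta .$$
By bilinearity, the maximum is attained at indicator functions.

**Lemma 5.3.** *Suppose that $|X|,|Y|\le R$, with $R\ge N\ge3$, and let $0<\eta\le1/3$. Let $\alpha$ be a probability measure, and let $\beta$ have mass $N$. Let $\alpha_N$ be the counting measure of $N$ independent samples from $\alpha$. With probability at least $1-1/N$,*
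$$\Phi_{3\eta}(\alpha_N,\beta)\le C_\eta\ln N\,\big(\Phi_\eta(N\alpha,\beta)+N\ln^2R\big).$$

The last lemma supplies the upperbounds.

**Lemma 5.4.** *Let $m\ge1$. Gated DeepONets with continuous factors approximate the following functions uniformly to error $O(2^{-m})$:*

- *(a) $(\alpha(s)-\beta(p))^2$, with $q=2m$, for continuous $\alpha,\beta$ with values in $[-1,1]$;*
- *(b) a positive analytic function, with $q=O(m^{d_1+d_2})$, on a sufficiently small product of boxes around any given point.*

### 5.1 Proofs of the Lemmas

#### 5.1.1 Proof of Lemma 5.1

We use the following theorem of Hörmander (1973); see also Stein (1993, Chapter IX, §1.1).

> Let $\Psi(X,Y)$ be real and smooth near a compact set $K$, and suppose that its mixed Hessian has rank at least $m$ on $K$. There are $C$ and $L$ such that, for every smooth $a$ supported in $K$ and every $\lambda>0$,
> $$\left|\iint e^{i\lambda\Psi}a(X,Y)F(X)G(Y)\,dX\,dY\right|\le C\|a\|_{C^L}\lambda^{-m/2}\|F\|_2\|G\|_2 .$$

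The usual statement has $X,Y\in\mathbb R^m$. This form follows by a partition of unity and by freezing the remaining variables.

Choose $\mathcal N$ so that $u_*=A\varphi^{2j}$, $\nabla\varphi\ne0$ and $\operatorname{rank}M_\varphi\ge r+2$ throughout it. The claims about $Z$ follow. Choose a smooth $\chi$ with values in $[0,1]$, with $\chi(z_0)=1$, and with support $\mathcal N'$ in the interior of $\mathcal N$.

Take a nonzero, nonnegative, even function $\psi\in C_c^\infty(-1,1)$, scaled so that $w=\psi^{(2j)}$ satisfies $|w|\le1$. Set
$$W=\chi\cdot w(\varphi/\delta).$$
Property (a) is immediate.

By the coarea formula, the pushforward under $\varphi$ of the measure with density $\chi A$ has a continuous density $F$, and $F(0)>0$. Therefore
$$\int Wu_*=\delta^{2j+1}\int w(t)\,t^{2j}F(\delta t)\,dt=\delta^{2j+1}\Big((2j)!\,F(0)\int\psi+o(1)\Big),$$
which proves (b).

For (c), choose $\zeta\in C_c^\infty(\frac12,2)$ with $\sum_{\lambda\in2^{\mathbb Z}}\zeta(\xi/\lambda)=1$ for $\xi>0$. Fourier inversion gives
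$$w(\varphi/\delta)=\frac\delta\pi\operatorname{Re}\sum_{\lambda\in2^{\mathbb Z}}\lambda\int m_\lambda(\xi)e^{i\lambda\xi\varphi}\,d\xi,\qquad m_\lambda(\xi)=\zeta(\xi)\,\hat w(\delta\lambda\xi).$$
The Schwartz function $\hat w$ vanishes to order $2j$ at zero. Hence
$$\|m_\lambda\|_{C^L}\le C_L\min\{(\delta\lambda)^{2j},(\delta\lambda)^{-1}\}.$$

Fix $\rho\in C_c^\infty(1,2)$ with integral one. Substituting $\xi=\sigma\tau$ gives
$$\int m_\lambda(\xi)e^{i\lambda\xi\varphi}\,d\xi=\iint\rho(\sigma)\,\sigma\,m_\lambda(\sigma\tau)\,e^{i\lambda\sigma\tau\varphi}\,d\sigma\,d\tau .$$
In the variables $X=(\sigma,s)$ and $Y=(\tau,p)$, the phase $\sigma\tau\varphi$ has mixed Hessian
$$\operatorname{diag}(1,\sigma I)\,M_\varphi\,\operatorname{diag}(1,\tau I),$$
which has rank at least $r+2$. Apply Hörmander's theorem to $f(s)\mathbf 1_{[1,2]}(\sigma)$ and $g(p)\mathbf 1_{[1/4,2]}(\tau)$, and sum over $\lambda$. For real $f,g$ of unit norm we obtain
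$$\left|\int Wfg\right|\le C\delta\sum_{\lambda\in2^{\mathbb Z}}\lambda^{-r/2}\min\{(\delta\lambda)^{2j},(\delta\lambda)^{-1}\}\le C\delta^{1+r/2}.$$
The last step uses $2j>r/2$. ∎

#### 5.1.2 Proof of Lemma 5.2

Part (a) follows from the definitions.

For (b), let $\pi_i$ be the measure of $\{2^{i-1}<B_l\le2^i\}$, so that $\sum_i\pi_i\le1$. By Cauchy–Schwarz,
$$\sum_i\|f_{l,i}\|_2\|g_{l,i}\|_2\le\sum_i\sqrt{\pi_i}\,2^i\|g_{l,i}\|_2\le\Big(\int_{T_l>0}T_l^2\sum_{i:\,2^i\le2\Theta/T_l}4^i\Big)^{1/2}\le\frac4{\sqrt3}\,\Theta .$$

For (c), note that $0\le\tilde h\le h$. If $h(z)\le\Theta$, then *every* term $B_lT_l$ is at most $\Theta$ at $z$, because the terms are nonnegative. The condition $B_l>2^{i-1}$ then implies $T_l\le2^{1-i}\Theta$. So nothing is removed, and $\tilde h(z)=h(z)$.

If $h(z)>\Theta$, then $\tilde h(z)$ and $y$ both lie in $[0,h(z)]$, and $y\le h(z)/2$. Thus $|\tilde h(z)-y|\le h(z)\le2(h(z)-y)$. ∎

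#### 5.1.3 Proof of Lemma 5.3

For $L\subset Y$ define
$$m(x)=\int_LV(x,y)\,d\beta(y),\qquad G(x)=\int_L(W-2\eta V)(x,y)\,d\beta(y).$$
We must bound $\int(G-\eta m)_+\,d\alpha_N$, simultaneously for all $L$. We have $G\le m\le N$, and the points with $G\le1$ contribute at most $N$. Every other point that contributes lies in a set
$$P_K=\{x:K<G(x)\le2K,\ \eta m(x)<G(x)\},$$
where $K\le N$ is one of $1,2,4,\dots$

*A short description of $G$.* Fix $K$, and put $t=\lceil528N\ln(3R)/(\eta K)\rceil$. Draw $y_1,\dots,y_t$ independently from $\beta/N$. Replace those outside $L$ by a dummy symbol at which $W=V=0$. Set
$$G'(x)=\frac Nt\sum_{k=1}^t(W-2\eta V)(x,y_k).$$
Its mean is $G(x)$, its variance is at most $4Nm(x)/t$, and its centred summands are bounded by $4N/t$.

With $\tau=(\eta m(x)+K)/8$, Bernstein's inequality gives
$$\mathbb P\big(|G'(x)-G(x)|>\tau\big)\le2\exp\Big(-\frac{\eta t\tau}{66N}\Big)\le\frac2{3R}.$$
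Consequently, some list $y_1,\dots,y_t$ satisfies
$$|G'-G|\le(\eta m+K)/8\quad\text{on all of }X. \tag{3}$$

*A container for $P_K$.* For this list let $Q=\{G'>K/2\}$. On $P_K$ we have $\eta m<2K$, so (3) gives $G'>5K/8$. Thus $P_K\subset Q$.

On $Q$, (3) gives $G+\eta m>3K/8$. Since $G+\eta m=\int_L(W-\eta V)\,d\beta$, integration over $Q$ yields
$$\tfrac38KN\alpha(Q)\le\Phi_\eta(N\alpha,\beta). \tag{4}$$

*The union bound.* For each $K$, the set $Q$ is determined by the list. It therefore belongs to a family of at most $(R+1)^t$ sets that depends on neither $L$ nor $\alpha_N$. For a fixed set $Q$, Chernoff's bound gives
$$\mathbb P\big(\alpha_N(Q)\ge2N\alpha(Q)+v\big)\le e^{-v}.$$
Take $v=t\ln(R+1)+2\ln N$, which is at most $C_\eta N\ln^2R/K$. With probability at least $1-1/N$, the reverse inequality holds for all $K$ and all sets in these families.

On that event, (4) shows that $P_K$ contributes at most
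$$2K\alpha_N(Q)\le\tfrac{32}3\Phi_\eta(N\alpha,\beta)+C_\eta N\ln^2R.$$
Summing over the $O(\ln N)$ values of $K$ proves the lemma. ∎

#### 5.1.4 Proof of Lemma 5.4

For (a), use the identity
$$(\alpha-\beta)^2=4\alpha_+\beta_-+4\alpha_-\beta_++\tfrac14\big((2|\alpha|-1)-(2|\beta|-1)\big)^2 .$$
The new arguments again lie in $[-1,1]$. Iterating $m$ times gives $2m$ nonnegative products and a remainder of at most $4^{1-m}$.

For (b), shrink the box and rescale it to $[-1,1]^{d_1+d_2}$, so that the function equals
$$a_0+\sum_{(\mu,\nu)\ne0}a_{\mu\nu}s^\mu p^\nu,\qquad\text{with}\quad\sum_{(\mu,\nu)\neq0}|a_{\mu\nu}|\,2^{|\mu|+|\nu|}\le a_0 .$$
Truncation at degree $m$ costs at most $a_02^{-m}$. For $|f|,|g|\le1$ and $e=\operatorname{sign}a$, we have
$$|a|+afg=\tfrac{|a|}2\big[(1+f)(1+eg)+(1-f)(1-eg)\big].$$
Apply this to each retained monomial. What remains of the constant term is at least $a_0-\sum|a_{\mu\nu}|\ge0$. ∎

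## 6 Proofs of the Main Theorems

In the first two proofs, $\Theta=2C_0\delta^{2j}$. Thus $u_*\le\Theta/2$ on $Z$.

### 6.1 Proof of Theorem 4.2

If $c$ is small enough, the hypotheses and Cauchy–Schwarz give
$$\int_Z|h-u_*|\le(C_0\delta)^{1/2}(c\delta^{4j+1})^{1/2}+C_0c\,\delta^{2j+1}\le\frac{c_0}4\delta^{2j+1}. \tag{5}$$
The rest of the proof uses only (5).

Lemmas 5.1(b) and 5.2(c) give $\int W\tilde h\ge\frac{c_0}2\delta^{2j+1}$. Lemmas 5.1(c) and 5.2(b) give
$$\int W\tilde h\le3q\Theta C_0\delta^{1+r/2}=6C_0^2\,q\,\delta^{2j+1+r/2}.$$
Hence $q\ge c_0\delta^{-r/2}/(12C_0^2)$. ∎

### 6.2 Proof of Theorem 4.1

Since $N^{-2/3}\le\delta\le\delta_0$, taking $\delta_0$ small makes $N$ large. Write $\langle F\rangle=N^{-2}\sum_{i,k}F(s_i,p_k)$.

**Step 1: discretization.** Divide each box into at most $R=N^C$ congruent cells of diameter at most $N^{-2}$. Let $\bar W$ be the average of $W$ on each product of cells. Let $V$ be the indicator of the union of those products that meet the support of $W$.

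By Lemma 5.1(a), we have $|\bar W|\le V\le\mathbf 1_Z$ and $|\bar W-W|\le C\delta^2\mathbf 1_Z$. In particular,
$$\int\bar Wu_*\ge\tfrac34c_0\delta^{2j+1}.$$

**Step 2: two averages.** Terms of $\langle F\rangle$ that share no index are independent, so $\operatorname{Var}\langle F\rangle\le(2/N)\int F^2$. By Chebyshev's inequality, with probability at least $1-C/(N\delta)$,
$$\langle V\rangle\le2C_0\delta,\qquad\langle\bar Wu_*\rangle\ge\tfrac12c_0\delta^{2j+1}. \tag{6}$$

**Step 3: all products at once.** Fix $\eta\in(0,1/9]$ with $18\eta C_0^2\le c_0/8$. Let $\alpha,\beta$ be the uniform measures on the two sets of cells, and define $\Phi$ using $\bar W$ and $V$. Lemma 5.1(c) gives
$$\Phi_\eta(N\alpha,N\beta)\le C_0N^2\delta^{1+r/2}.$$

Apply Lemma 5.3 to sample the inputs. Condition on them, and apply it again with the roles exchanged to sample the queries. The assumption on $\delta$ gives $N\le N^2\delta^{1+r/2}$. So, with probability at least $1-2/N$,
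$$\big\langle(\bar W-9\eta V)\,f\otimes g\big\rangle\le C\delta^{1+r/2}(\ln N)^4 \tag{7}$$
for all $[0,1]$-valued functions $f,g$ on the two samples. If several samples share a cell, average $f$ or $g$ over them, which leaves the left side unchanged.

**Step 4: the lowerbound.** Assume (6) and (7), and let the labels and $h$ satisfy the hypotheses. We may assume $q\le N$, since $\delta^{-r/2}\le N$.

The training error bound implies $h\le2N$ on the sample. Delete the terms whose $B_l$ vanishes on all sampled inputs. Rescale the others so that $\max_iB_l(s_i)=1$. Then $T_l(p_k)\le2N$ for all $l,k$.

Form $\tilde h$ as in Lemma 5.2, and discard the pieces with $2^i\le N^{-2j-3}$. Call the result $\hat h$. On the sample it is a sum of at most $Cq\ln N$ products, and
$$0\le\tilde h-\hat h\le2qN^{-2j-2}\le2\delta^{2j}/N .$$
As in (5), Cauchy–Schwarz, (6) and Lemma 5.2(c) give, for small $c$ and $\delta_0$,
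$$\big\langle V|\hat h-u_*|\big\rangle\le\tfrac18c_0\delta^{2j+1}.$$

Our choice of $\eta$ gives $9\eta\langle Vu_*\rangle\le\frac18c_0\delta^{2j+1}$. Also $|\bar W-9\eta V|\le2V$. Therefore
$$\big\langle(\bar W-9\eta V)\hat h\big\rangle\ge\Big(\frac12-\frac18-\frac28\Big)c_0\delta^{2j+1}=\frac{c_0}8\delta^{2j+1}.$$
By Lemma 5.2(a) and (7), the left side is at most $Cq\,\Theta\,\delta^{1+r/2}(\ln N)^5$. Comparing the two bounds proves the theorem. ∎

### 6.3 Proof of Theorem 4.3

The two nonzero gradients make the rank at least $2$ on $\Gamma$. Case 2 is Theorem 4.2 with $j=r=1$.

In case 1, we claim that near each point of $\Gamma$,
$$u=A'(s,p)\,(\alpha(s)-\beta(p))^2, \tag{8}$$
with $A'>0$, $\alpha$ and $\beta$ analytic.

Write $p=(x,y)$, where $y$ is a coordinate with $\partial_y\varphi\ne0$. Locally, $\varphi$ is a nonvanishing analytic multiple of $y-F(s,x)$, and $\nabla_sF\neq0$. On $\Gamma$, multiplying $\varphi$ by a nonvanishing function changes $M_\varphi$ by invertible row and column operations. For the function $y-F$, the rank is
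$$1+\operatorname{rank}\big[\nabla_sF,\ \nabla_s\nabla_x^\top F\big].$$

Rank $2$ thus says that each $\partial_{x_i}\nabla_sF$ is parallel to $\nabla_sF$. So the direction of $\nabla_sF$ does not depend on $x$.

Take $\alpha(s)=F(s,x_0)$ as one of a system of local analytic coordinates for $s$. Then $F$ does not depend on the other coordinates. We can write $F=G(\alpha,x)$ with $\partial_\alpha G\ne0$. Solving $y=G(\alpha,x)$ for $\alpha$ describes $\Gamma$ as $\{\alpha(s)=\beta(p)\}$. This proves (8). After subtracting a common constant and shrinking the neighbourhood, $\alpha$ and $\beta$ take values in $[-1,1]$.

A product of two gated DeepONets is gated, and their output dimensions multiply. Lemma 5.4 therefore approximates (8) locally, to error $O(2^{-m})$, with $q=O(m^{d_1+d_2+1})$. Near a point outside $\Gamma$, Lemma 5.4(b) applies directly.

By compactness, there are finite continuous partitions of unity on $\mathcal S$ and on $\mathcal U$ whose products are each supported in one of these neighbourhoods. Multiply the local approximations by these products and add them. Taking $m=O(\ln\frac1\epsilon)$ finishes the proof. ∎

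## 7 The Advection-Diffusion-Reaction Set-up

Put $\varphi=\omega\cdot x-vt-b$. Since $|\omega|=1$, the solution of (2) is $u=U(\varphi,t)$, where
$$U_t=DU_{\theta\theta}+\kappa U^2,\qquad U(\theta,0)=\sin^2\theta .$$

Write $U=\sum_mU_m(t)e^{2im\theta}$. The norm $\sum_m2^{|m|}|U_m|$ is submultiplicative, does not increase under the heat semigroup, and is initially $3/2$. Picard iteration is majorized by the solution of $y'=y^2/2$, $y(0)=3/2$. Hence $U$ exists up to time $1$, and
$$\sum_m2^{|m|}|U_m(t)|\le6. \tag{9}$$
In particular, the $\theta$-derivatives of $U$ are bounded uniformly in $D$. The maximum principle gives $U\ge0$.

### 7.1 Proof of Theorem 4.4

For $D=0$ the solution is
$$u_*=\frac{\sin^2\varphi}{1-\kappa t\sin^2\varphi}.$$
Since $|DU_{\theta\theta}|\le CD$, Gronwall's inequality gives $\|u-u_*\|_\infty\le CD$.

We have $\varphi=\Xi(s)\cdot(x,t,1)$ with $\Xi=(\omega,-v,-b)$. The vector $\Xi$ and its $d+1$ partial derivatives form a basis of $\mathbb R^{d+2}$. So do $(x,t,1)$ and its partial derivatives. The matrix $M_\varphi$ consists of the inner products between these two bases, so it has rank $d+2$.

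Also, $\varphi$ vanishes at the interior point with $a=0$, $v=t=\frac12$, $x=(\frac12,\dots,\frac12)$ and $b=\frac14$. Thus $u_*$ has a zero of order $2$ with $d<4$ curved directions.

For part 1, apply Theorem 4.2 with $\delta=C(\epsilon+D)^{1/2}$ or $\delta=C(E^{2/5}+D)^{1/2}$. In the first case, take the function $u$ of that theorem to be $h$. If $\delta>\delta_0$, the claim is trivial after decreasing $c$.

For part 2, apply Theorem 4.1 with $\delta=n^{-1/(d+2)}$.

For part 3, truncate the Fourier series at $|m|\le K$, which costs $O(2^{-K})$ by (9). Since $|\varphi|\le4$, replacing each exponential by its Taylor polynomial of degree $48K$ also costs $O(2^{-K})$. The real part of the result is a polynomial of degree $O(K)$ in $\Xi(s)$, with coefficients depending on $p$. It is an ungated DeepONet with $q=O(K^{d+2})$.

Finally, (9) and the equation bound the second derivatives of $u$ in $p$. Multilinear interpolation on a mesh of width $c\sqrt\epsilon$ has nonnegative basis functions and nonnegative coefficients. This gives the gated upperbound. ∎

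### 7.2 Easy and Hard Cases

Ignoring logarithmic factors in the last column, Theorem 4.4 gives the following for $D=0$.

| $d$ | Gated $q$ for uniform error $\epsilon$ | Training error threshold | Gated $q$ below that threshold |
|---|---|---|---|
| 1 | $\Omega(\epsilon^{-1/4})$ | $cn^{-5/3}$ | $\Omega(n^{1/6})$ |
| 2 | $\Omega(\epsilon^{-1/2})$ | $cn^{-5/4}$ | $\Omega(n^{1/4})$ |
| 3 | $\Omega(\epsilon^{-3/4})$ | $cn^{-1}$ | $\Omega(n^{3/10})$ |

Theorem 4.3 identifies the cause of the hardness. Take $d=1$ and $D=0$, and use $\sin(x-vt-b)$ as the defining function. If the speed $v$ is fixed, then $M_\varphi$ has only two rows, and polylogarithmic $q$ suffices. If instead the time is fixed, it has only two columns, and the same holds. The problem becomes hard when both vary, because the trajectories of the zeros for different inputs then cross.

Diffusion removes the zeros. For $\kappa=0$ we have $u=\frac12(1-e^{-4Dt}\cos2\varphi)$. For fixed $D>0$ and $t\ge t_0>0$, this is positive and analytic, so polylogarithmic $q$ again suffices.

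## 8 Discussion

For sigmoid-gated DeepONets, the required output dimension can be determined by the geometry of the solutions, however large the two nets are. The loss comes from the absence of cancellation. If $u\ge0$ is analytic, Theorem 4.3 applies to the positive function $u+1$. So a gated DeepONet followed by a single negative bias attains polylogarithmic $q$, although it no longer guarantees a nonnegative output.

The results have limits. They require both nets to be nonnegative. Theorem 4.1 uses a common set of queries for all inputs, and its error threshold decreases polynomially with $n$. It thus concerns a different regime from the noise-level threshold of Mukherjee and Roy.

We have not determined the exact exponent for fixed $r$. For $(y-ax-b)^2$, Theorem 4.2 gives $\Omega(\epsilon^{-1/4})$. Linear interpolation in $x$, followed by Lemma 5.4(a) at each node, gives $O(\epsilon^{-1/2}\ln\frac1\epsilon)$. Closing this gap is a natural next problem, as is removing the restriction $r<4j$.

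## A Appendix: Proof of Corollary 4.5

**Part 1.** Use (1) with $r=m-2$, and put $\xi(p)=(x,y,1)$ and $\nu(s)=(-a,1,-b)$. The matrix $X_p=\xi\xi^\top/|\xi|^2$ belongs to $Q$. The affine function $X\mapsto\nu^\top X\nu+\epsilon|\nu|^2$ is nonnegative on $Q$.

We follow Yannakakis' argument. By Farkas' lemma, the pullback of this function to the polyhedron is a nonnegative combination of the $q$ slacks and the constant $1$. Evaluating at a preimage of $X_p$ gives
$$\frac{\varphi_r(s,p)^2}{|\xi(p)|^2}+\epsilon|\nu(s)|^2=\sum_{l=1}^{q+1}B_l(s)T_l(p),\qquad B_l,T_l\ge0 .$$
Choosing the coefficients and the preimages of least Euclidean norm makes the factors semialgebraic, and hence Borel.

This is a gated DeepONet within $C\epsilon$ of $\varphi_r^2/|\xi|^2$. Theorem 4.2, with $j=1$ and $\min(r,3)$ curved directions, gives the claim.

**Part 2.** Take $j=\lfloor r/4\rfloor+1$, and consider the random matrix $\big(\varphi_r(s_i,p_k)^{2j}\big)_{i,k}$. Since $\varphi_r$ is a sum of $r+2$ products, the rank is at most $\binom{r+1+2j}{2j}$.

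A nonnegative factorization of this matrix is a gated DeepONet with zero training error. By Theorem 4.1, with probability tending to one, the nonnegative rank is at least $cN^{r/(r+2)}/(\ln N)^5$. Choose $r$ with $2/(r+2)<\gamma$ for the first assertion, and $r=3$ for the second.

**Part 3.** The matrix is the entrywise square of a matrix of rank at most $3$, so its rank is at most $6$. Divide a nonnegative factorization by $H^4$. Extend it to $[0,1]^2\times[0,1]^2$ by rounding each coordinate to a multiple of $1/H$. This gives a gated DeepONet $h=\tilde\varphi^2$ with $|\tilde\varphi-\varphi_1|\le4/H$.

Put $\delta=K/H$ for a constant $K\ge1$. On $Z$ we have $|h-\varphi_1^2|\le32\delta^2/K$, so (5) holds once $K$ is large enough. For large $H$, the proof of Theorem 4.2 gives $q\ge c\delta^{-1/2}\ge c'\sqrt H$. Smaller $H$ are covered by decreasing $c'$. ∎
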